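# Testing the free disposal hypothesis with polynomially many queries under log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

By estimating marginal prices we obtain an efficient test of free disposal. For every closed convex disposal cone in $\mathbb R^n$ and every log-concave density, two stages of $\tilde O(n^4/\varepsilon^4)$ feasibility queries find, with probability at least $2/3$, an explicit violation in any Borel production set at distance at least $\varepsilon$ from free disposal. Polynomially many queries in a single stage suffice if and only if the cone can be approximated, at the scale of the distribution, using polynomially many of its rays. This holds for the positive orthant, whereas the Lorentz cone under the standard Gaussian distribution requires exponentially many one-stage queries.

*Keywords:* Free disposal; Marginal prices; Monotonicity testing; Convex cones; Log-concave distributions

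## 1. Introduction

In this paper we study how many observations are needed to refute the free disposal hypothesis. Given a closed convex cone $L$, a set $V\subseteq\mathbb R^n$ satisfies the hypothesis if $V-L\subseteq V$. A refutation is therefore a feasible plan $x+\ell$, with $\ell\in L$, together with an infeasible plan $x$. Jofré and Rivera Cayupi (2006) proved that a closed epilipschitzian set satisfies the hypothesis exactly when all its Clarke normals, or marginal prices, are nonnegative on $L$. We show that looking at prices first can shorten the search for a refutation exponentially.

The observer may ask whether chosen plans are feasible, and the distance between sets is measured by a probability with a log-concave density.[1] Our main result, Theorem 3.1, gives a test with polynomially many queries for every such density and every cone. The set need only be Borel. The first stage estimates marginal prices, and the second moves in the disposal directions on which these prices are most negative. Theorem 3.2 determines when a single stage of polynomial size can find a refutation. One stage is enough for the usual hypothesis, $L=\mathbb R^n_+$, if any point of $\mathbb R^n$ may be queried. For a simple model of costly disposal, one stage needs exponentially many queries. We count queries only, and do not claim that our exponents are optimal.

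In computer science this problem is called monotonicity testing.[2] For the orthant and a *product* distribution, $n^{1/2+o(1)}/\varepsilon^2$ queries suffice (Black et al., 2023). For arbitrary unknown distributions, exponentially many are necessary (Halevy and Kushilevitz, 2007). Ferreira Pinto (2023, 2024) tests Lipschitz functions on the cube through their derivatives, and the second of these papers uses transport along the order. As far as we know, no polynomial bound was available for the orthant under general correlated Gaussian distributions, or for general cones under the standard one.

Our tools are the displacement convexity argument of McCann (1997), which turns distant violations into negative prices, and an estimate from the geometry of normed spaces, which tells us how to perturb plans in order to measure those prices.

[1] This includes all nondegenerate Gaussian distributions and the uniform distribution on any convex body.

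[2] See Goldreich et al. (2000) and Khot et al. (2018) for the discrete cube, and Fischer et al. (2002) for finite partial orders. In that terminology our tests have one-sided error, and one-stage tests are nonadaptive.

## 2. Preliminaries

Throughout, $L\ne\{0\}$ is a closed convex cone in $\mathbb R^n$, $S$ is its linear span, and $0<\varepsilon<1$. The probability $\mu$ has a log-concave density $\rho$, chosen upper semicontinuous, with a maximum at $x_0$. The gauge of a symmetric convex set $M$ is $\|\cdot\|_M$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log(2n/\varepsilon)$.

The *distance to free disposal* of a Borel set $V$ is

$$\Delta(V)=\inf\{\mu(V\triangle W)\mid W\text{ Borel},\ W-L\subseteq W\}.$$

A *violation* is a pair $(x,x+\ell)$ with $\ell\in L$, $x\notin V$ and $x+\ell\in V$.

An *$\varepsilon$-test* is a randomized procedure, depending on $L$, $\mu$ and $\varepsilon$, that makes queries of the form "is $x$ in $V$?". Whenever $\Delta(V)\ge\varepsilon$, the queried points must contain a violation with probability at least $2/3$. The test has $k$ *stages* if its queries come in $k$ batches, each chosen using only the answers to earlier batches.

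We fix the scale of the problem by

$$\Omega_s=\{x\mid\rho(x)\ge e^{-sn}\rho(x_0)\},\qquad K=\Omega_1-\Omega_1,\qquad C=L\cap K,\qquad D=C-C.$$

Thus $K$ is a symmetric convex body in $\mathbb R^n$, $D$ is one in $S$, and $C\subseteq D\subseteq2K$.

We use three known results.

**(A)** (Strassen, 1965, Theorem 11.) Let $\alpha,\beta$ be probabilities on a Polish space and $G$ a closed relation on it. If
$$\beta(U^c)+\alpha\{x\mid (x,y)\in G\text{ for some }y\in U\}\ge m$$
for every open $U$, then some coupling of $\alpha$ and $\beta$ gives $G$ mass at least $m$.

**(B)** (The $MM^*$ estimate of Lewis, Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2 and 3.) There is an inner product $\langle\cdot,\cdot\rangle$ on $S$ whose standard Gaussian vector $Z$ satisfies
$$\mathbb E\|Z\|_D=1,\qquad \mathbb E\|Z\|_*\le\Gamma:=c_0\,n\log(2n).$$
Here $\|p\|_*=\max_{v\in D}\langle p,v\rangle$ and $c_0\ge2$ is an absolute constant.

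**(C)** (The net theorem; Blumer et al., 1989.) Given a probability on $L$ and $0<a<1$, some set of $O((n/a)\log(2/a))$ points of $L$ meets every open half-space of probability at least $a$.

The first lemma collects standard consequences of log-concavity.

**Lemma 2.1.** For $s\ge2$ we have $\Omega_s-\Omega_s\subseteq sK$ and $\mu(\Omega_s^c)\le2e^{-s/2}$. For every $v\in\mathbb R^n$,

$$\int\min\{\rho(x),\rho(x+v)\}\,dx\ge1-2n\|v\|_K. \tag{1}$$

**Proof.** If $x\in\Omega_s$, then $x_0+(x-x_0)/s\in\Omega_1$, which gives the inclusion. If $x\notin\Omega_s$, then
$$\rho(x)\le e^{-sn/2}\sqrt{\rho(x)\rho(x_0)}\le e^{-sn/2}\rho((x+x_0)/2).$$
Integrating, $\mu(\Omega_s^c)\le(2e^{-s/2})^n\le 2e^{-s/2}$.

For (1) we may assume $t=\|v\|_K<1$ and write $v=t(y'-y)$ with $y,y'\in\Omega_1$. At $x=(1-t)z+ty$, both $\rho(x)$ and $\rho(x+v)$ are at least $e^{-nt}\rho(z)$. Hence the integral is at least $(1-t)^ne^{-nt}\ge1-2nt$. □

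Let $G=\{(x,y)\mid y-x\in L\}$. The next lemma plays the role that the routing theorem of Lehman and Ron (2001) plays on the discrete cube. Its proof is the Jacobian argument of McCann (1997), applied to the convex costs of Gangbo and McCann (1996).[3]

**Lemma 2.2.** Let $\alpha,\beta\le\mu$ be compactly supported measures that have a coupling concentrated on $G$. Then they have such a coupling whose image under $(x,y)\mapsto(1-t)x+ty$ is at most $\mu$ for every $t\in(0,1)$.

**Proof.** Let $d_L$ be the Euclidean distance to $L$. Let $\kappa_k$ be the sum of $\|\cdot\|^2/k$ and a mollification of $d_L^2$ at scale $1/k$. Its Hessian lies between $(2/k)I$ and $4I$, and $\kappa_k\to d_L^2$ locally uniformly. Let $\pi_k$ be an optimal coupling for the cost $\kappa_k(y-x)$. Any weak cluster point has zero cost for $d_L^2$, so it is concentrated on $G$. The required inequality survives weak limits. It is therefore enough to prove it for $\pi=\pi_k$, with $\kappa=\kappa_k$.

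By Kantorovich duality there is a continuous $\varphi$ such that the maximum in
$$\psi(x)=\max_{y\in\operatorname{supp}\beta}\{\varphi(y)-\kappa(y-x)\}$$
is attained at $y$ whenever $(x,y)\in\operatorname{supp}\pi$. The function $\psi+2\|\cdot\|^2$ is convex. Hence, at almost every point, $\psi$ has a second order expansion and $\nabla\psi$ has a symmetric derivative $H$ relative to its domain (Rockafellar and Wets, 1998, Theorem 13.51). Let $E$ be a Borel set of such points that carries $\alpha$ and lies in the first projection of $\operatorname{supp}\pi$.

If $x\in E$ and $(x,y)\in\operatorname{supp}\pi$, then $x$ minimizes $\psi+\kappa(y-\cdot)$. The first order condition gives
$$y=T(x):=x+(\nabla\kappa)^{-1}(\nabla\psi(x)).$$
The second order condition says that $M+H$ is positive semidefinite, where $M=\nabla^2\kappa(y-x)$. So $T'=M^{-1}(M+H)$ has nonnegative real eigenvalues. By the arithmetic-geometric mean inequality, $T_t=(1-t)\mathrm{Id}+tT$ satisfies $\det T_t'\ge(\det T')^t$.

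The map $T_t$ is injective on $E$. Indeed, suppose $T_t(x)=T_t(x')$, and put $v=T(x)-x$ and $v'=T(x')-x'$. Exchanging the two destinations cannot lower the cost, so
$$\kappa(v)+\kappa(v')\le\kappa(tv+(1-t)v')+\kappa((1-t)v+tv').$$
Strict convexity gives $v=v'$, and then $x=x'$.

The area formula applies, since $E$ is a countable union of Borel sets on which $T$ is Lipschitz. For Borel $F\subseteq E$ it gives
$$\alpha(F)\le\beta(T(F))\le\mu(T(F))\le\int_F\rho(T)\det T'.$$
Thus the density $a$ of $\alpha$ satisfies $a\le\rho(T)\det T'$ almost everywhere on $E$. Also $a\le\rho$, and therefore
$$a\le\rho^{1-t}\big(\rho(T)\det T'\big)^t\le\rho(T_t)\det T_t'.$$
By injectivity and the area formula, the image of $\alpha$ under $T_t$ is at most $\mu$. □

[3] See Ohta (2018, Theorem 3.1) for the corresponding density bound on Finsler manifolds.

**Lemma 2.3.** Let $V$ be Borel and $A$ nonempty, compact and convex. Let $u:\mathbb R^n\to[0,1]$ be Borel and $C^1$ on every translate of $S$, with uniformly bounded derivatives. Then

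$$\Delta(V)\le\mu(A^c)+\int|u-\mathbf 1_V|\,d\mu+\int_A\ \max_{\ell\in L\cap(A-A)}\partial_\ell u\ d\mu .$$

**Proof.** Assume $m=\Delta(V)-\mu(A^c)>0$. For open $U\subseteq\mathbb R^n$, the set $W=U-L$ is open, contains $U$ and satisfies free disposal. Hence
$$\mu(A\cap V\setminus U)+\mu((A\setminus V)\cap W)\ge\mu(A\cap(V\triangle W))\ge m.$$
Complete $\mu|_{A\setminus V}$ and $\mu|_{A\cap V}$ to probabilities by putting the missing mass at an added isolated point. Apply (A) and restrict the coupling to $G$. We obtain measures $\alpha\le\mu|_{A\setminus V}$ and $\beta\le\mu|_{A\cap V}$, of mass at least $m$, that are coupled on $G$.

Let $\pi$ be the coupling of Lemma 2.2. Since $\alpha+\beta\le\mu$,
$$m\le\int\mathbf 1_V\,d(\beta-\alpha)\le\int|u-\mathbf 1_V|\,d\mu+\int_0^1\!\!\int\partial_{y-x}u\big((1-t)x+ty\big)\,d\pi\,dt .$$
Here $y-x\in L\cap(A-A)$, and the intermediate point lies in $A$ and has distribution at most $\mu$. The maximum in the statement is nonnegative, so the result follows. □

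## 3. Main result

Our central result holds for every cone and every log-concave density, with a bound that depends on neither.

**Theorem 3.1.** For every closed convex cone $L\subseteq\mathbb R^n$, every probability $\mu$ with a log-concave density and every $\varepsilon\in(0,1)$, there is a two-stage $\varepsilon$-test with
$$O\big(n^4\varepsilon^{-4}\log^2(2n)\log^2(16/\varepsilon)\big)$$
queries.

**Proof.** Set
$$r=2\ln\frac{16}{\varepsilon},\qquad\lambda=\frac{\varepsilon}{4r},\qquad\sigma=\frac{\varepsilon}{64n},\qquad\Lambda=\frac{2\Gamma}{\sigma},\qquad R=\frac\Lambda\lambda=\frac{512\,n\Gamma r}{\varepsilon^2}. \tag{2}$$
We shall use $O(R^2)$ queries. Let $\Delta(V)\ge\varepsilon$ and $f=\mathbf 1_V$.

*Step 1: a dichotomy.*[4] Call a random pair of vectors $(w,c)$ a *perturbation* if
$$c+w\in L,\qquad c-w\in L,\qquad \mathbb E\|c\|_K\le\varepsilon/(16n).$$
In particular $c\in L$. The associated *check* draws $X\sim\mu$ independently and queries $X-c$, $X$, $X+w$ and $X+c$. Let $B$ be the event that one of the pairs
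$$(X-c,X),\quad(X-c,X+w),\quad(X,X+c),\quad(X+w,X+c)$$
is a violation. Outside $B$, both $f(X)$ and $f(X+w)$ lie in the interval $[f(X+c),f(X-c)]$. So in all cases
$$|f(X+w)-f(X)|\le f(X-c)-f(X+c)+2\cdot\mathbf 1_B .$$
Put $u(x)=\mathbb Ef(x+w)$. Taking expectations and using (1),
$$\int|u-f|\,d\mu\le4n\,\mathbb E\|c\|_K+2\mathbb P(B)\le\varepsilon/4+2\mathbb P(B).$$

If $\mathbb P(B)\ge\varepsilon/32$, then $\lceil128/\varepsilon\rceil$ independent checks find a violation with probability greater than $2/3$.

Suppose instead that $\mathbb P(B)<\varepsilon/32$, and that $u$ is as smooth as Lemma 2.3 requires. Let $A$ be any compact convex set with
$$A-A\subseteq rK,\qquad\mu(A^c)\le3\varepsilon/16. \tag{3}$$
By Lemma 2.1, $A=\Omega_r$ is one such set. Since $L\cap(A-A)\subseteq rC$, Lemma 2.3 gives
$$\int_A\delta\,d\mu\ge\frac{\varepsilon}{2r}=2\lambda,\qquad\text{where }\ \delta(x)=\max_{\ell\in C}\partial_\ell u(x). \tag{4}$$

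*Step 2: marginal prices.* Take $w=\sigma Z$, with $Z$ as in (B). Write measurably $w=\|w\|_D(c_1-c_2)$ with $c_1,c_2\in C$, and put $c=\|w\|_D(c_1+c_2)$. Then $\mathbb E\|c\|_K\le2\sigma=\varepsilon/(32n)$, so $(w,c)$ is a perturbation.

The function $u$ is smooth on translates of $S$. Differentiating the Gaussian density, for $v\in S$ we get
$$\partial_vu(x)=-\langle p(x),v\rangle,\qquad p(x):=-\sigma^{-1}\mathbb E[f(x+\sigma Z)Z],$$
$$\partial_v^2u(x)=\sigma^{-2}\,\mathbb E\big[f(x+\sigma Z)\big(\langle Z,v\rangle^2-\langle v,v\rangle\big)\big].$$
We regard $p(x)$ as the marginal price near $x$, so $\delta(x)$ measures its failure to be nonnegative on $L$. For $v\in D$ we have $\langle v,v\rangle^{1/2}=\sqrt{\pi/2}\;\mathbb E|\langle Z,v\rangle|\le2\Gamma$. Consequently
$$|\partial_vu|\le\Lambda,\qquad|\partial^2_vu|\le\Lambda^2\qquad(v\in D). \tag{5}$$

With $m$ queries we can compute
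$$\hat p(x)=-\frac1{\sigma m}\sum_{i=1}^mf(x+\sigma Z_i)Z_i,$$
where the $Z_i$ are independent copies of $Z$. Let $s_i$ be independent random signs. Symmetrization, followed by the contraction principle conditionally on the $Z_i$, gives
$$\mathbb E\|\hat p(x)-p(x)\|_*\le\frac2{\sigma m}\mathbb E\Big\|\sum_is_if(x+\sigma Z_i)Z_i\Big\|_*\le\frac2{\sigma m}\mathbb E\Big\|\sum_is_iZ_i\Big\|_*\le\frac\Lambda{\sqrt m}. \tag{6}$$

*Step 3: the test.* For each integer $j\ge0$ with $2^j\le R$, set
$$\lambda_j=2^j\lambda,\qquad m_j=\lceil(40\Lambda/\lambda_j)^2\rceil,\qquad t_j=\lambda_j/(2\Lambda^2).$$

- *First stage.* Run the $\lceil128/\varepsilon\rceil$ checks. For each $j$, draw $3^{j+2}$ independent points $x$ from $\mu$, and compute $\hat p(x)$ at each of them with $m_j$ queries.
- *Second stage.* For each of these points, choose $\hat\ell\in C$ minimizing $\langle\hat p(x),\cdot\rangle$. Query $m_j$ independent pairs $(y,y+t_j\hat\ell)$ with $y=x+\sigma Z$.

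Since $m_j=O(4^{-j}R^2)$, the total number of queries is $O(R^2)$.

*Step 4: probability of success.* By Step 1 we may assume (4). Put $P_j=\mu\{x\in A\mid\delta(x)\ge2^j\lambda\}$. The pointwise inequality
$$\delta\le\lambda+\sum_{j\ge0}2^j\lambda\,\mathbf 1_{\{\delta\ge2^j\lambda\}}$$
and (4) give $\sum_j2^jP_j\ge1$. As $\sum_j2^j3^{-j-1}=1$, some $j$ has $P_j\ge3^{-j-1}$. By (5), this $j$ satisfies $2^j\le R$.

With probability at least $1-e^{-3}$, one of the points drawn for this $j$ lies in $A$ and has $\delta(x)\ge\lambda_j$. Consider the first such point. By (6) and Markov's inequality, $\|\hat p(x)-p(x)\|_*\le\lambda_j/4$ with probability at least $9/10$. In that event $\partial_{\hat\ell}u(x)\ge\lambda_j/2$, because $C\subseteq D$. By (5), each second-stage pair at $x$ is then a violation with probability at least
$$\mathbb E[f(y+t_j\hat\ell)-f(y)]=u(x+t_j\hat\ell)-u(x)\ge\frac{t_j\lambda_j}2-\frac{t_j^2\Lambda^2}2=\frac{\lambda_j^2}{8\Lambda^2}. \tag{7}$$
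All $m_j$ pairs fail with probability at most $e^{-200}$. The three failure probabilities add up to less than $1/3$. □

[4] Treating sensitive and stable sets separately is an idea from tests on the discrete cube; see Khot et al. (2018). The gradient estimator of Step 2 is standard (Nesterov and Spokoiny, 2017). The dyadic allocation in Step 3 is Levin's work investment strategy; see Berman et al. (2014).

**Remark 3.1.** Theorem 3.1 has a local version: at the cost of a factor $O(\log^2R)$, all queries can be confined to the support $\Omega$ of $\mu$.

To see this, replace $V$ by $V\cap\Omega$ and treat points outside $\Omega$ as infeasible without querying them. A violation is now spurious only if its first point lies outside $\Omega$. Choose $k\ge1$, $k=O(\log R)$, with $3^{-k/2}\le\frac1{16}(8kR)^{-2}$. Replace $\sigma$ by $\sigma'=\sigma/(8k)$, which multiplies $\Lambda$ and $R$ by $8k$.

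By (1), a check produces a spurious violation with probability at most $8n\sigma'\le\varepsilon/64$. So the checks still succeed when $\mathbb P(B)\ge\varepsilon/32$.

Next, the set
$$A_0=\{x\mid\mathbb P(x+k\sigma'Z\in\Omega)\ge7/8\}$$
is closed, and it is convex by log-concavity of the Gaussian measure. Markov's inequality and (1) give $\mu(A_0^c)\le32nk\sigma'=\varepsilon/16$. Thus $A=A_0\cap\Omega_r$ satisfies (3). For $x\in A_0$, the symmetric convex set $M=\{z\in S\mid x\pm k\sigma'z\in\Omega\}$ has Gaussian measure at least $3/4$. The lemma of Borell (1974) states that such a set satisfies $\mathbb P(Z\notin kM)\le3^{-k/2}$. Hence $\mathbb P(x+\sigma'Z\notin\Omega)\le3^{-k/2}$. Discarding spurious violations therefore loses at most half of the bound (7), and Step 4 holds with $e^{-100}$ in place of $e^{-200}$.

**Remark 3.2.** If statistical evidence is accepted in place of an explicit violation, the prices alone suffice. Under free disposal $\delta\equiv0$, and $\max_{\ell\in C}\langle-\hat p(x),\ell\rangle$ is within $\lambda_j/4$ of $\delta(x)$ with probability at least $9/10$. Repeat each estimate $O(\log R)$ times. Reject if a median exceeds $\lambda_j/2$ or a check finds a violation. By a union bound over the $O(R^2)$ sampled points, this distinguishes free disposal from $\Delta(V)\ge\varepsilon$ with error probability at most $1/3$. It uses one stage of $\tilde O(n^4/\varepsilon^4)$ queries.

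We now determine when an explicit violation can be found in one stage. Let $Q(\varepsilon)$ be the least number of queries of a one-stage $\varepsilon$-test, with queries allowed anywhere in $\mathbb R^n$. Let $N(\eta)$ be the least number of vectors of $L$ that generate a cone $L'$ with
$$C\subseteq L'+\eta D.$$

**Theorem 3.2.** For $L$ and $\mu$ as in Theorem 3.1, and $R$ as in (2),
$$Q(\varepsilon)=O\big(n\,N(1/R)^2\,\varepsilon^{-2}\log(16/\varepsilon)\big),\qquad N(400n\varepsilon)=O\big(n\,Q(\varepsilon)^2\log(2+Q(\varepsilon))\big).$$
Hence, over any family of cones and log-concave densities, $Q(\varepsilon)$ is bounded by a polynomial in $n/\varepsilon$ if and only if $N(\eta)$ is bounded by a polynomial in $n/\eta$.

**Proof.** *First inequality.* Let $\eta=1/R$, and let $\ell_1,\dots,\ell_N$ generate $L'$, where $N=N(\eta)$. We have $N\ge1$ because $\eta<1/2$. Put $C'=L'\cap(C+\eta D)$, so that $C\subseteq C'+\eta D$.

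By Carathéodory's theorem, $C'$ is the image of a compact subset of $\mathbb R^N_+$ under $a\mapsto\sum_i a_i\ell_i$. Let $v_j$ be $\ell_j$ multiplied by the largest value of $a_j$ on that subset. Then every point of $C'$ is a combination of the $v_j$ with coefficients in $[0,1]$. Moreover,
$$v_j\in C'-L\subseteq C+\eta(C-C)-L\subseteq2C-L.$$
Choose $c_j\in2C$ with $c_j-v_j\in L$.

Let $\tau=\sigma/N$, and let $U_1,\dots,U_N$ be uniform on $[0,1]$, independent of each other and of $Z$. Add $(\tau\sum_j U_jv_j,\ \tau\sum_j c_j)$ to the perturbation of Step 2. The result is a perturbation, since $\|\tau\sum_j c_j\|_K\le2\sigma$. Its function $u$ is an average of translates of the previous one, so (5) still holds.

By Step 1, either the checks succeed or (4) holds. Since $\delta\le\sum_j(\partial_{v_j}u)^++\eta\Lambda$ and $\eta\Lambda=\lambda$, inequality (4) implies
$$\sum_j\int(\partial_{v_j}u)^+d\mu\ge\lambda.$$
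Integrating in $U_j$ gives
$$\tau\,\partial_{v_j}u(x)=\mathbb E[f(y+\tau v_j)-f(y)],\qquad y=x+\sigma Z+\tau\sum_{i\ne j}U_iv_i .$$
So, for $x\sim\mu$ and $j$ uniform, the pair $(y,y+\tau v_j)$ is a violation with probability at least $\sigma\lambda/N^2$. The checks, together with $\lceil2N^2/(\sigma\lambda)\rceil$ independent pairs of this kind, form the required test.

*Second inequality.* Let $\eta=400n\varepsilon$. We may assume $\eta<1$, since otherwise $N(\eta)=0$. Put $h(p)=\max_{\ell\in C}p\cdot\ell$ and
$$\mathcal P=\{p\mid h(p)+h(-p)=1,\ h(-p)\ge\eta\}.$$
We claim that for each $p\in\mathcal P$ there is a closed set $V$ with $\Delta(V)\ge\varepsilon$, all of whose violations $(x,x+\ell)$ satisfy $p\cdot\ell<0$.

We have $p\cdot\ell\le\|\ell\|_K$ on $L$. By the Hahn–Banach sandwich theorem there is $q$ with $q\cdot\ell\ge p\cdot\ell$ on $L$ and $|q\cdot v|\le\|v\|_K$ on $\mathbb R^n$. Let $\zeta(s)$ be the distance from $s$ to $2\mathbb Z$. For real $a,b$ define
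$$g(x)=q\cdot(x-x_0)+\zeta\big((2p-q)\cdot x+a\big),\qquad V=\{g\le b\}.$$
If $\ell\in L$ and $p\cdot\ell\ge0$, then $|(2p-q)\cdot\ell|\le q\cdot\ell$, and so $g(x+\ell)\ge g(x)$. No violation has such a direction.

To choose $a$ and $b$, take $\ell\in C$ with $p\cdot\ell\le-\eta$, and put $v=\ell/(8n)$. Let $\nu$ have density $\min\{\rho(x),\rho(x+v)\}$. By Lemma 2.1, $\nu(\Omega_5)\ge3/4-2e^{-5/2}>1/2$. Draw $a\in[0,2]$ and $b\in[-6,6]$ uniformly and independently.

Fix $x\in\Omega_5$, so that $g(x)\in[-5,6]$. Since $|(2p-q)\cdot v|\le3/8$, with probability at least $5/16$ the arguments of $\zeta$ at $x$ and $x+v$ lie in the same interval of increase. In that event
$$g(x+v)-g(x)=2p\cdot v\le-\eta/(4n),$$
and $(x,x+v)$ is a violation with conditional probability at least $\eta/(48n)$. Hence, for some $a$ and $b$, the set $F$ of points $x$ for which $(x,x+v)$ is a violation has
$$\nu(F)\ge\frac12\cdot\frac5{16}\cdot\frac{\eta}{48n}\ge\varepsilon.$$
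If $W-L\subseteq W$ and $x\in F$, then $x\in W\setminus V$ or $x+v\in V\setminus W$. Therefore $\mu(V\triangle W)\ge\nu(F)$, which proves the claim.

Now take a one-stage test with $Q=Q(\varepsilon)$ queries. Their distribution does not depend on $V$. Choose an ordered pair of queries uniformly, and let $\ell$ be their difference if it lies in $L$, and $0$ otherwise. By the claim, $\mathbb P(p\cdot\ell<0)\ge2/(3Q^2)$ for every $p\in\mathcal P$. By (C), there are $O(nQ^2\log(2+Q))$ vectors of $L$ such that each $p\in\mathcal P$ is negative on one of them. (If $Q=0$, then $\mathcal P$ is empty and no vectors are needed.) Let $L'$ be the cone they generate.

If some point of $C$ were outside the closed convex set $L'+\eta D$, separation would give $p$ nonnegative on $L'$ with $h(-p)>\eta\,(h(p)+h(-p))$. A positive multiple of $p$ would belong to $\mathcal P$, a contradiction. □

## 4. Application to economics

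For a production set, a query asks whether a plan is feasible. For the set $P(x)$ of bundles preferred to $x$, it is a choice between $x$ and another bundle. Part (a) below follows from Theorem 3.2, because $N(\eta)\le m$. Part (b) is Remark 3.1 for the cone $-L$.

**Proposition 4.1.** Let $\mu$ have a log-concave density.

(a) If $L$ is generated by $m$ disposal activities, there is a one-stage $\varepsilon$-test with $O(nm^2\varepsilon^{-2}\log(16/\varepsilon))$ queries in $\mathbb R^n$. In particular, $O(n^3\varepsilon^{-2}\log(16/\varepsilon))$ queries suffice for the hypothesis $Y-\mathbb R^n_+\subseteq Y$.

(b) Let $L$ be any closed convex cone, and let the consumption set be the support of $\mu$. Suppose that $P(x)$ is Borel and $\mu(P(x)\triangle W)\ge\varepsilon$ for every Borel $W$ with $W+L\subseteq W$. Then two stages of $\tilde O(n^4/\varepsilon^4)$ choices within the consumption set reveal, with probability at least $2/3$, bundles $y\in P(x)$ and $y+\ell\notin P(x)$ with $\ell\in L$.

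Jofré and Rivera Cayupi (2006, Remark 4.2) observe that discarding and handling goods is costly in practice. Suppose that the quantities of goods $2,\dots,n$ can be altered by any vector, at a cost in good 1 equal to its Euclidean length. This is the hypothesis $Y-L\subseteq Y$ for the Lorentz cone
$$L=\{(\ell_1,\ell')\in\mathbb R\times\mathbb R^{n-1}\mid\ell_1\ge\|\ell'\|\}.$$
Here the second stage saves an exponential factor, even for linear technologies.

**Proposition 4.2.** Let $n\ge3$, let $L$ be the Lorentz cone and let $\mu$ be standard Gaussian. Every one-stage $\frac1{10}$-test makes at least $0.8\,e^{(n-1)/16}$ queries. Every $\frac1{10}$-test, with any number of stages, makes at least $(n-1)/12-1$ queries in the worst case. Both bounds hold even if the production set is known to be a half-space.

**Proof.** For a unit vector $\theta\in\mathbb R^{n-1}$, put $p=(1,2\theta)$ and $Y_\theta=\{x\mid p\cdot x\le0\}$. The unit vector $e=(1,-\theta)/\sqrt2$ lies in $L$, and $p\cdot e=-\|p\|/\sqrt{10}$.

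On each line with direction $e$, the set $Y_\theta$ is an upper half-line, while a set satisfying free disposal is a lower half-line, possibly empty or full. Their symmetric difference on that line has conditional measure at least the smaller of the measures of $Y_\theta$ and its complement. This minimum is the conditional probability that $p\cdot x$ and $p^\perp\cdot x$ have opposite signs, where $p^\perp=p-(p\cdot e)e$. Therefore
$$\Delta(Y_\theta)\ge\pi^{-1}\arcsin(1/\sqrt{10})>1/10 .$$

Let $\theta$ be uniform on the sphere. A fixed pair $(x,x+\ell)$ is a violation only if $\theta\cdot\ell'<-\|\ell'\|/2$. This spherical cap has probability at most $e^{-(n-1)/8}$ (Ball, 1997, Lemma 2.2). A one-stage test with $Q$ queries must thus satisfy $Q^2e^{-(n-1)/8}\ge2/3$, which gives the first bound.

A test with $k$ queries and any number of stages can be simulated in one stage with fewer than $2^k$ queries, by fixing its random choices and querying its whole decision tree. This gives the second bound. □

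**Remark 4.1.** Polynomial bounds in Theorem 3.1 and Proposition 4.1(a) remain valid when the log-concave distribution is unknown and can only be sampled. The constructions use $K$ and $r$ only through (1) and the existence of a set satisfying (3).

Let $\Sigma$ be the covariance matrix and $|v|_\Sigma^2=v\cdot\Sigma^{-1}v$. Polynomially many draws give, with high probability, a matrix $\hat\Sigma$ between $\Sigma/2$ and $2\Sigma$ (Adamczak et al., 2010). A log-concave density on $\mathbb R$ with unit variance is at most 1 (Lovász and Vempala, 2007, Lemma 5.5). Since $\mu(\Omega_5)\ge3/4$, the set $\Omega_5$ has width at least $3/4$ in every direction for the norm $|\cdot|_\Sigma$. Hence $5K$ contains $\{|v|_\Sigma\le3/4\}$, and (1) holds with $K$ replaced by the smaller body $K'=\{|v|_{\hat\Sigma}\le1/10\}$.

By Chebyshev's inequality, the $|\cdot|_\Sigma$-ball of radius $\sqrt{8n/\varepsilon}$ about the mean satisfies (3) for $K'$ and $r=80\sqrt{n/\varepsilon}$. Running the resulting test twice compensates for the probability of a poor estimate of $\Sigma$.

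**Remark 4.2.** For $\varepsilon=1/10$, the worst-case number of queries over all cones and log-concave densities is at least of order $n$ and at most $\tilde O(n^4)$. We leave the exact exponent open.
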